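# Finite Sets of Stationary Policies Have a Critical Horizon for Model Exploitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model is unexploitable if it never reverses a strict preference that the true dynamics hold between two policies. Bhamidipaty et al. (2026) asked which finite policy sets admit a non-trivial, non-equivalent, unexploitable pair of models. We answer this question for stationary policies in finite discounted MDPs whose initial distribution has full support. Every finite policy set has a critical discount factor $\gamma^*\in[0,1]$. Below it, all models order the policies identically. Above it, every non-trivial model belongs to such a pair, unless the policy set lies in one of three explicit families, where no such pair exists. We decide in closed form whether $\gamma^*<1$ by computing the supremum, over all dynamics and horizons, of one policy's normalized advantage over another. At any fixed rational discount factor, in contrast, the existence question is $\exists\mathbb R$-complete, already for three policies when stochastic policies are allowed. So is deciding whether a model within a fixed total variation distance of a given one reverses a single comparison between stochastic policies.

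## 1 Introduction

A learned simulator is often asked only to choose among finitely many candidates, such as training checkpoints or the deterministic policies of a planner. Its predicted returns may be far off without harm, provided it does not favor a worse candidate over a better one. Optimizers are good at finding the cases where it does (Ha and Schmidhuber, 2018; Janner et al., 2019).

Bhamidipaty et al. (2026) formalize **model exploitation** as such a reversal. They show that on a policy set with an open subset, two non-trivial models can avoid reversals only by inducing the same ordering. Finite policy sets are the natural place to look for more room. For rewards the room is there: outside a degenerate case, every reward function has an unhackable proxy that orders a finite policy set differently (Skalse et al., 2022). For transition models, Bhamidipaty et al. show that this guarantee can fail. They leave the search for necessary and sufficient conditions open and doubt that simple ones exist.

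We show that the missing ingredient is the horizon. A long-lived world can imitate a short-lived one by resetting itself, so the set of achievable orderings grows with the discount factor. Given enough time, a world can also use its states to test which policy is acting and treat the policies accordingly. The first observation produces a threshold, and the second determines whether the threshold is ever crossed.

We work with finite MDPs, stationary policies and fully supported initial distributions, and make three contributions.

1. We characterize the finite policy sets that admit a non-trivial, non-equivalent, unexploitable pair (Theorem 1). Away from one critical discount factor $\gamma^*$, such a pair exists exactly when $\gamma>\gamma^*$ and the set is not collinear in an explicit sense. In that case every non-trivial model belongs to one.
2. We compute the supremum of one policy's normalized advantage over another across all models and horizons (Theorem 2). This gives a closed-form answer at all sufficiently long horizons, and at every horizon when rewards depend only on the state (Corollary 1). It also gives the exact worst-case size of exploitation on any set of stationary policies (Corollary 2).
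3. We prove that at a fixed rational discount factor the existence question is $\exists\mathbb R$-complete, even for three policies, two of them stochastic (Theorem 3). Auditing one comparison between stochastic policies against bounded model error is equally hard (Corollary 3).

## 2 Preliminaries

### 2.1 Reinforcement learning

A **task** $(\mathcal S,\mathcal A,\_,d_0,\mathcal R,\gamma)$ consists of finite state and action sets, an initial distribution $d_0$, a reward $\mathcal R:\mathcal S\times\mathcal A\to\mathbb R$ and a discount factor $\gamma\in(0,1)$. A **model** is any map $\mathcal T:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$. It is **interior** if all its entries are positive. The **idle model** $\mathcal I$ never changes the state. The **distance** between two models is the largest total variation distance between corresponding rows.

Throughout, policies are stationary and $d_0$ has full support. The latter is exactly the condition under which every state is reachable in every model.

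A policy $\pi$ has per-state reward $r^\pi(s)=\sum_a\pi(a|s)\mathcal R(s,a)$. Under a model it has a transition matrix $P^\pi$ and state values $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. Its **occupancy** is the unique solution of

$$\mu^\pi=(1-\gamma)d_0+\gamma\mu^\pi P^\pi, \tag{1}$$

which is a positive probability vector. Its **visit counts** and **value** are

$$\mathcal F^\pi(s,a)=\frac{\mu^\pi(s)\pi(a|s)}{1-\gamma},\qquad J_{\mathcal T}(\pi)=\langle d_0,V^\pi\rangle=\frac{\langle\mu^\pi,r^\pi\rangle}{1-\gamma}.$$

### 2.2 Defining model exploitation

**Definition 1** (Bhamidipaty et al., 2026). Models $\mathcal T,\mathcal T'$ are **$\varepsilon$-exploitable** on a policy set $\Pi$ if some $\pi,\pi'\in\Pi$ satisfy

$$J_{\mathcal T}(\pi)-J_{\mathcal T}(\pi')>\varepsilon\quad\text{and}\quad J_{\mathcal T'}(\pi')-J_{\mathcal T'}(\pi)>\varepsilon.$$

They are **exploitable** if this holds for $\varepsilon=0$, and **unexploitable** otherwise.

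Two models are **equivalent** on $\Pi$ if they induce the same ordering, including equalities. A model is **trivial** if it gives all of $\Pi$ one value. We call a pair **interesting** if it is unexploitable and non-equivalent and both members are non-trivial.

### 2.3 Prior characterizations

Two earlier results frame the problem. Our proofs use neither.

**Theorem A** (Bhamidipaty et al., 2026). *A set of stationary policies containing a nonempty open subset admits no interesting pair.*

**Theorem B** (Skalse et al., 2022, as corrected by Bhamidipaty et al., 2026). *Fix the dynamics and a finite policy set whose visit counts are not collinear. For every reward function there is a non-trivial, non-equivalent reward function that reverses none of its strict preferences.*

Open Question 1 of Bhamidipaty et al. asks for necessary and sufficient conditions under which a task and a finite policy set admit an interesting pair.

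## 3 Results

We first locate the threshold, then determine what happens above it, and finally ask how it can be computed. The set $\Pi$ is finite unless stated otherwise. Proofs are in Appendix B.

### 3.1 Ties and the critical horizon

A policy is **flat** if $r^\pi$ is constant. Two policies are **twins** if they are equal, or if both are flat with the same constant. Twins have equal values in every model. We say that a model **has a tie** if it gives equal values to two policies in $\Pi$ that are not twins.

**Lemma 1** (Model gradient). *Along a perturbation $E$ of the model whose rows sum to zero, $J_{\mathcal T}(\pi)$ has derivative*

$$\gamma\sum_{s,a,s'}\mathcal F^\pi(s,a)\,E(s'|s,a)\,V^\pi(s').$$

*Wherever two non-twins have equal values, their difference has nonzero gradient. The tie-free models form an open dense set.*

Every tie can therefore be broken. Breaking ties is also the only way to change an ordering without reversing part of it.

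**Lemma 2** (Tie criterion). *An interesting pair exists if and only if some non-trivial model has a tie. Every such model belongs to an interesting pair.*

We now let $\gamma$ vary and keep the rest of the task fixed.

**Definition 2** (Critical discount factor). Let $\gamma^*$ be the infimum of the $\gamma\in(0,1)$ at which some model has a tie, with $\gamma^*=1$ if there are none. The **critical horizon** is $1/(1-\gamma^*)\in[1,\infty]$.

**Lemma 3** (Changing the horizon).

1. *For $\gamma<\gamma'<1$, the interior model $(\gamma/\gamma')\mathcal T+(1-\gamma/\gamma')d_0$ at discount $\gamma'$ gives every policy the same occupancy as $\mathcal T$ at discount $\gamma$.*
2. *For $\delta\in(0,1]$, the model $(1-\delta)\mathcal I+\delta\mathcal T$ at discount $\gamma$ gives every policy the same occupancy as $\mathcal T$ at discount $\gamma_\delta=\gamma\delta/(1-\gamma+\gamma\delta)$.*
3. *Some model has a tie if and only if $\gamma\ge\gamma^*$. If $\gamma>\gamma^*$, an interior model has one.*

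For example, let $\mathcal S=\{0,1\}$ with $d_0$ uniform, $\mathcal A=\{0,1,2\}$ and $\mathcal R(s,a)=s+2a/3$. The policy that always plays $a$ has normalized value $(1-\gamma)J=2a/3+(1-\gamma)/2+\gamma x_a$, where the model chooses each $x_a\in[0,1]$ freely. These three policies have $\gamma^*=2/3$.

### 3.2 Characterizing unexploitability

Above $\gamma^*$, we can deform a model until its first tie appears. This yields an interesting pair unless all the values coincide at that moment. On the following policy sets they always do.

**Definition 3** (Collinearity). A policy set is **collinear** if at least one of the following holds.

- **(C1)** It has at most two twin classes.
- **(C2)** Its policies lie on one line in $\Delta(\mathcal A)^{|\mathcal S|}$ and agree at all states but one.
- **(C3)** There are exactly two states, and its policies lie on one line and share the same $r^\pi$.

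These conditions mention neither a model nor a discount factor. The main structural step is that the list is complete.

**Proposition 1** (Trivial models cannot form a wall). *If $\Pi$ is not collinear, the trivial interior models form a semialgebraic set that is empty or has codimension at least two.*

By Lemma 1, the gradient of a policy's value is a matrix of rank at most one. If three values agreed along a hypersurface, three such matrices would lie on a line. That constraint is strong enough to force (C2) or (C3).

**Theorem 1** (Critical horizon). *Let $\Pi$ be a finite set of stationary policies, let $d_0$ have full support, and let $\gamma\in(0,1)$.*

1. *An exploitable pair exists if and only if $\gamma>\gamma^*$. If $\gamma<\gamma^*$, all models are equivalent.*
2. *If $\Pi$ is collinear, no interesting pair exists.*
3. *If $\Pi$ is not collinear and $\gamma>\gamma^*$, then non-trivial models exist and each belongs to an interesting pair.*

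*In particular, for $\gamma\ne\gamma^*$, an interesting pair exists if and only if $\gamma>\gamma^*$ and $\Pi$ is not collinear.*

At the single value $\gamma=\gamma^*$, the criterion is Lemma 2. Part 3 is the counterpart of Theorem B for dynamics. On a non-collinear set, once any two models are exploitable, every non-trivial model has an interesting proxy.

### 3.3 Long horizons

To decide whether $\gamma^*<1$, we need to know how strongly a world can favor one policy. For distinct policies define

$$U(\pi,\pi')=\sup_{\gamma\in(0,1)}\ \max_{\mathcal T}\ (1-\gamma)\big(J_{\mathcal T}(\pi)-J_{\mathcal T}(\pi')\big).$$

The evidence that one action at state $u$ can give for each policy is measured by

$$L_u=\max_{a:\,\pi(a|u)>0}\frac{\pi(a|u)}{\pi'(a|u)},\qquad L'_u=\max_{a:\,\pi'(a|u)>0}\frac{\pi'(a|u)}{\pi(a|u)}.$$

Both lie in $[1,\infty]$, and both exceed $1$ where the policies differ. For $s\ne t$, set

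$$\kappa_{st}=\prod_{u\ne s}L_u\prod_{u\ne t}L'_u\in(1,\infty].$$

**Theorem 2** (Largest advantage). *Let $\pi\ne\pi'$ be stationary, with per-state rewards $r$ and $r'$. Then $U(\pi,\pi')$ is the largest of the numbers $r(s)-r'(s)$ for $s\in\mathcal S$ and the numbers*

$$r(t)-r'(t)+\frac{\big(\sqrt{\kappa_{st}\,x}-\sqrt y\big)^2}{\kappa_{st}-1},\qquad x=r(s)-r(t),\quad y=r'(s)-r'(t), \tag{2}$$

*taken over the pairs $s\ne t$ with $x,y>0$ and $1/\kappa_{st}<x/y<\kappa_{st}$. When $\kappa_{st}=\infty$, the fraction is read as $x$.*

The worlds that approach this value are versions of the finite-memory hypothesis test of Hellman and Cover (1970). They arrange the states in a line, moving up on evidence for $\pi$ and down on evidence for $\pi'$.

**Corollary 1** (Closed-form criteria). *The following are equivalent:*

- *An interesting pair exists for some $\gamma$.*
- *An interesting pair exists for all $\gamma$ sufficiently close to $1$.*
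- *$\Pi$ is not collinear, and some distinct $\pi,\pi'\in\Pi$ have $U(\pi,\pi')>0$ and $U(\pi',\pi)>0$.*

*The condition on $U$ alone is equivalent to $\gamma^*<1$. For deterministic policies it reads*

$$\min r^{\pi}<\max r^{\pi'}\quad\text{and}\quad\min r^{\pi'}<\max r^{\pi}.$$

*If $\mathcal R$ is a non-constant function of the state alone, then at every $\gamma$ an interesting pair exists if and only if $\Pi$ is not collinear.*

This explains the finite counterexample of Bhamidipaty et al. Its three deterministic policies have per-state rewards $(1,0)$, $(1,1)$ and $(0,0)$. No two satisfy both strict inequalities, so $\gamma^*=1$.

The same formula measures how severe exploitation can become.

**Corollary 2** (Worst-case exploitation). *Let $\Pi$ be any set of stationary policies, finite or not, and let $\delta\in(0,1]$ and $\varepsilon\ge0$. There are a discount factor $\gamma$ and two models within distance $\delta$ that are $\frac{\varepsilon}{1-\gamma}$-exploitable on $\Pi$ if and only if some distinct $\pi,\pi'\in\Pi$ satisfy*

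$$\min\{U(\pi,\pi'),U(\pi',\pi)\}>\varepsilon.$$

The condition does not involve $\delta$. Accuracy postpones the worst case to a longer horizon but does not reduce it. Keeping the policies close does reduce it. For state rewards in $[0,1]$, we have $x=y$ in (2), and hence

$$U(\pi,\pi')\le\tanh\Big(\tfrac14\sum_u\log(L_uL'_u)\Big).$$

### 3.4 Fixed horizons

It remains to ask for a usable formula for $\gamma^*$ itself. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. All inputs below are rational and written in binary.

**Theorem 3** (Hardness). *Fix any rational $\gamma\in(0,1)$. Deciding whether a task and a finite set of stationary policies admit an interesting pair is $\exists\mathbb R$-complete, as is deciding whether $\gamma^*<\gamma$. Hardness holds for uniform $d_0$ and three policies, two of them stochastic, on instances with $\gamma\ne\gamma^*$.*

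Thus no general criterion at a fixed horizon can be evaluated in polynomial time unless $\mathrm P=\exists\mathbb R$. In this sense the doubt expressed by Bhamidipaty et al. is justified.

The difficulty in the proof is that the model is unconstrained, so there is no transition graph in which to encode an instance. We use the rewards to impose one. They form a scoring rule under which the most favorable world must send each action to a prescribed block of states. Its remaining choices encode a polynomial system.

**Corollary 3** (Auditing one comparison). *Fix rational $\gamma\in(0,1)$ and $\delta\in(0,1]$. Given a task, a model $\hat{\mathcal T}$ and two stochastic stationary policies, it is $\exists\mathbb R$-complete to decide whether some model within distance $\delta$ of $\hat{\mathcal T}$ forms an exploitable pair with it on those policies.*

## 4 Related work

**Ordinal model quality.** The definitions and the question are due to Bhamidipaty et al. (2026). Their safe horizon bounds exploitation in terms of model error, uniformly over policy sets. Our critical horizon depends on the policy set and holds uniformly over models. Deforming a proxy until its first tie is the method of Skalse et al. (2022), and Proposition 1 is what makes it work for dynamics. The monotonicity behind (C2) is the line theorem of Dadashi et al. (2019). Ariq and Ahmad (2026) bound ranking errors through shared Bellman residuals, and Batra (2026) studies kernels that have the same optimal actions for all rewards.

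**Finite-memory testing.** Hellman and Cover (1970) introduced the likelihood-ratio bound and the saturating counter behind Theorem 2. We adapt them to experiments and payoffs that vary with the state. Leighton and Rivest (1986) applied the Markov chain tree theorem to finite-memory inference. Related multiplicative perturbation bounds appear in O'Cinneide (1993) and, for horizon-free RL, in Zhang et al. (2022).

**Robust policy comparison.** Petrik et al. (2016) show that optimizing robust improvement over a baseline is NP-hard. Song and Marrero (2026) prove NP-hardness of finding a regret violation under rectangular uncertainty, where the transition rows vary independently. The closest work is Engelen et al. (2026). They prove that certifying the regret of one policy under rectangular uncertainty is coNP-hard and co-sum-of-square-roots-hard. They obtain $\forall\mathbb R$-hardness for portfolios of policies, or for general polytopic uncertainty. Corollary 3 needs only two policies and a rectangular total variation ball, though its policies are stochastic. Our reduction borrows potential shaping (Ng et al., 1999) and the quadratic score (Brier, 1950).

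## 5 Conclusion

On finite sets of stationary policies, the existence theorem for unhackable rewards has a counterpart for world models. It requires an explicit non-collinearity condition and a horizon above a threshold. A closed formula decides whether that threshold is finite, while comparing it with a given horizon is as hard as solving real polynomial systems.

**Limitations and future work.** *First*, we do not treat policies with memory or initial distributions with zeros. *Second*, our hardness proof uses stochastic policies, so computing $\gamma^*$ for deterministic ones may be easier. *Third*, by Lemma 2 one member of every interesting pair has an exact tie. A training procedure would have to seek such a proxy deliberately, and we do not provide one.

## A Notation

| Symbol | Meaning |
|---|---|
| $r^\pi,\ V^\pi$ | Per-state rewards and state values |
| $\mu^\pi,\ \mathcal F^\pi$ | Normalized state occupancy and discounted visit counts |
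| $v^\pi$ | Class of $V^\pi$ modulo constant vectors |
| $\mathcal I$ | Idle model |
| $\gamma^*$ | Critical discount factor |
| $U(\pi,\pi')$ | Supremum of the normalized advantage of $\pi$ over $\pi'$ |

## B Proofs

### B.1 Ties and horizons

**Proof of Lemma 1.** Differentiating $d_0^\top(I-\gamma P^\pi)^{-1}r^\pi$ gives the formula. Since the rows of $E$ sum to zero, the gradient is

$$\gamma\,\mathcal F^\pi\otimes v^\pi\in\mathbb R^{\mathcal S\times\mathcal A}\otimes(\mathbb R^{\mathcal S}/\mathbb R\mathbf 1).$$

We record two facts.

- **(F1)** $v^\pi=0$ if and only if $\pi$ is flat. Indeed, $I-\gamma P^\pi$ is invertible and maps the constant vectors onto themselves.
- **(F2)** Distinct policies have linearly independent visit counts. All visit counts have the same total, so proportional ones are equal. They determine the policy because $\mu^\pi>0$.

If distinct policies have equal gradients, then both are flat by (F2) and (F1). If their values also agree, they are twins. So the set where two given non-twins have equal values is closed and nowhere dense, and there are finitely many such pairs. ∎

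**Proof of Lemma 2.** Two non-equivalent models give some value difference different signs. If they are unexploitable, one of these signs is zero. The two policies are not twins, because the other model separates them.

Conversely, let $\mathcal T$ be non-trivial and have a tie. A sufficiently close tie-free model preserves its finitely many strict inequalities and breaks the tie. The two form an interesting pair. ∎

**Proof of Lemma 3.** Parts 1 and 2 follow by substitution in (1). By part 1, a tie at one discount factor gives an interior tie at every larger one. If $\gamma^*\in(0,1)$, take ties at discount factors decreasing to $\gamma^*$. Along a subsequence the tied pair is fixed and the models converge, which gives a tie at $\gamma^*$. There are no ties below $\gamma^*$ by definition. ∎

### B.2 The characterization

**Proof of Proposition 1.** Values are rational functions of the model, so the set $Z$ of trivial interior models is semialgebraic. Suppose that $\Pi$ has at least three twin classes and that $Z$ is nonempty of codimension at most one. We derive (C2) or (C3).

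By Lemma 1, $Z$ has empty interior. A semialgebraic set is a finite union of connected smooth manifolds (Bochnak et al., 1998), so $Z$ contains a connected smooth hypersurface $H$. Since $Z$ is nonempty, all flat policies in $\Pi$ are twins. We can therefore choose distinct non-flat $\pi_1,\pi_2\in\Pi$. Let $\pi_3$ be any other member of $\Pi$. Subscripts refer to these three policies.

*Step 1: the policies lie on a line at each state.* On $H$, the three pairwise value differences vanish. Their gradients are normal to $H$, and they are nonzero by Lemma 1. Hence at each point of $H$,

$$\mathcal F_3\otimes v_3=(1-c)\,\mathcal F_1\otimes v_1+c\,\mathcal F_2\otimes v_2\qquad\text{for some }c\notin\{0,1\}.$$

By (F1) and (F2), the right side is nonzero, and it has rank two unless $v_1$ and $v_2$ are parallel. So they are parallel, and $\mathcal F_3=\alpha\mathcal F_1+\beta\mathcal F_2$ with $\alpha\beta\ne0$. Summing over actions gives $\mu_3=\alpha\mu_1+\beta\mu_2$. Thus

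$$\pi_3(\cdot|s)=(1-t_s)\pi_1(\cdot|s)+t_s\pi_2(\cdot|s),\qquad t_s=\frac{\beta\mu_2(s)}{\mu_3(s)}\notin\{0,1\}.$$

If $\pi_1$ and $\pi_2$ differ at only one state, this gives (C2), since $\pi_3$ was arbitrary.

Otherwise they differ at two states $s,u$. The policies alone then determine $t_s$ and $t_u$. Therefore

$$\chi:=\frac{\mu_2(s)\mu_1(u)}{\mu_1(s)\mu_2(u)}=\frac{t_s(1-t_u)}{(1-t_s)t_u} \tag{3}$$

is constant on $H$.

*Step 2: $J_1$ is not constant on $H$.* If it were, $\mathcal F_1\otimes v_1$ would be a nonzero multiple of the normal $\mathcal F_2\otimes v_2-\mathcal F_1\otimes v_1$. By (F2) this forces $v_2=0$, a contradiction.

*Step 3: there are only two states.* Fix a point of $H$ and freeze the vectors $g_i=\mathbf 1_s/\mu_i(s)-\mathbf 1_u/\mu_i(u)$ there. At that point, $\log(\mu_i(s)/\mu_i(u))$ has the same gradient as $\langle\mu_i,g_i\rangle$. By Lemma 1, applied to the reward $g_i$, this gradient is $\gamma(1-\gamma)\mathcal F_i\otimes w_i$, where $w_i$ is the class of $(I-\gamma P_i)^{-1}g_i$.

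Since $\log\chi$ is constant on $H$, there is a scalar $k$ with

$$\mathcal F_2\otimes w_2-\mathcal F_1\otimes w_1=k\,(\mathcal F_2\otimes v_2-\mathcal F_1\otimes v_1).$$

By (F2), $w_1=kv_1$, so $g_1-kr_1$ is a constant vector. Here $k\ne0$ because $g_1$ is not constant. Pairing with $\mu_1$ and using $\langle\mu_1,g_1\rangle=0$ identifies the constant:

$$g_1=k\big(r_1-(1-\gamma)J_1\mathbf 1\big).$$

At a third state $z$ we would have $g_1(z)=0$, and so $(1-\gamma)J_1=r_1(z)$. This would hold at every point of $H$, contradicting Step 2. Hence $\mathcal S=\{s,u\}$.

*Step 4: the two-state case.* Write $p_i=\mu_i(s)$. Neither policy is flat, so $J_1=J_2$ reads $p_2=ap_1+b$ with

$$a=\frac{r_1(s)-r_1(u)}{r_2(s)-r_2(u)},\qquad b=\frac{r_1(u)-r_2(u)}{r_2(s)-r_2(u)}.$$

Equation (3) becomes $(ap_1+b)(1-p_1)=\chi p_1(1-ap_1-b)$. By Step 2 and connectedness, $p_1$ takes infinitely many values on $H$, so this is a polynomial identity. Evaluating at $0$ and $1$ gives $b=0$ and $a=1$, and then $\chi=1$. Thus $r_1=r_2$ and $t_s=t_u$. So $\pi_3$ lies on the line through $\pi_1$ and $\pi_2$, and $r_3=r_1$. This is (C3). ∎

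**Proof of Theorem 1.** *Part 1.* If $\gamma>\gamma^*$, Lemma 3 gives an interior tie. The tied difference has nonzero gradient, so it takes both signs nearby, and an exploitable pair exists.

Conversely, an exploitable pair stays exploitable at a slightly smaller discount factor. The segment between its members then contains a tie at that discount factor, so $\gamma^*<\gamma$.

If $\gamma<\gamma^*$, no difference between non-twins vanishes on the connected space of models. Each therefore has constant sign.

*Part 2.* It suffices to show that non-trivial models induce at most two orderings, each the reverse of the other. This is immediate under (C1). Otherwise, parameterize the convex hull of $\Pi$ affinely as $\pi_t$.

Under (C2), $t$ enters only one row of the system $(I-\gamma P^{\pi_t})V=r^{\pi_t}$, and it does so affinely. By Cramer's rule, $J(\pi_t)$ is a ratio of affine functions of $t$. Under (C3) the same holds, because $r^{\pi_t}$ is fixed and

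$$\mu^{\pi_t}(s)=\frac{(1-\gamma)d_0(s)+\gamma P^{\pi_t}(u,s)}{1-\gamma+\gamma P^{\pi_t}(s,u)+\gamma P^{\pi_t}(u,s)}.$$

The denominators do not vanish on the segment. Hence $J(\pi_t)$ is constant or strictly monotone.

*Part 3.* Tie-free models exist and are non-trivial. Let $\mathcal T$ be any non-trivial model. If it has a tie, apply Lemma 2.

Otherwise choose a nearby equivalent interior model $\mathcal T_1$. By part 1 and Lemma 1, some tie-free interior model $\mathcal T_2$ has a different ordering. Neither lies in $Z$. By Proposition 1, the lines joining $\mathcal T_1$ or $\mathcal T_2$ to points of $Z$ sweep out a semialgebraic set with empty interior. Choose an interior model $\mathcal T_3$ outside it. The polygonal path $\mathcal T_1\to\mathcal T_3\to\mathcal T_2$ then avoids $Z$.

The ordering changes along this path, so there is a first model $\mathcal T'$ on it with a tie. By continuity, $\mathcal T'$ reverses no strict preference of $\mathcal T$. It is non-trivial because it is outside $Z$, and it is not equivalent to $\mathcal T$ because it has a tie. ∎

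### B.3 Long horizons

We use the Markov chain tree theorem (Leighton and Rivest, 1986). The stationary probability of $s$ in an irreducible chain $Q$ is proportional to

$$w(s)=\sum_{\tau}\prod_{u\ne s}Q(u,\tau(u)),$$

where $\tau$ ranges over the spanning trees directed toward $s$.

**Proof of Theorem 2.** *Upper bound.* Fix $\gamma$ and $\mathcal T$, and use primes for quantities belonging to $\pi'$. By (1), $\mu$ is stationary for the positive matrix

$$Q(u,\cdot)=\sum_a\pi(a|u)\big[\gamma\mathcal T(\cdot|u,a)+(1-\gamma)d_0\big].$$

Entrywise, $Q(u,\cdot)\le L_uQ'(u,\cdot)$ and $Q'(u,\cdot)\le L'_uQ(u,\cdot)$. Hence $w(s)\le w'(s)\prod_{u\ne s}L_u$ and $w'(t)\le w(t)\prod_{u\ne t}L'_u$. The ratio $\ell=\mu/\mu'$ therefore satisfies $\ell(s)/\ell(t)\le\kappa_{st}$.

The normalized advantage is the value at $\nu=\mu'$ of the linear function $\sum_u\nu(u)\big(\ell(u)r(u)-r'(u)\big)$ on the polytope

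$$\{\nu\in\Delta(\mathcal S):\langle\nu,\ell\rangle=1\}.$$

It is bounded by the value at some vertex, and vertices have at most two nonzero coordinates. A vertex supported on $s$ alone gives $r(s)-r'(s)$.

For a vertex supported on $\{s,t\}$, label the states so that $\ell(s)\ge1\ge\ell(t)$. Put $q=\nu(s)$, $p=\ell(s)q$ and $\kappa=\kappa_{st}$. Then $1-p=\ell(t)(1-q)$, and the value is

$$r(t)-r'(t)+xp-yq,\qquad\text{where }q\le p\text{ and }\frac{p}{1-p}\le\kappa\frac{q}{1-q}. \tag{4}$$

For finite $\kappa$, the closure of this region is the convex hull of the arc $p=\kappa q/(1+(\kappa-1)q)$, $0\le q\le1$. The endpoints of the arc give $r(t)-r'(t)$ and $r(s)-r'(s)$. Along the arc, $xp-yq$ is convex in $q$ if $x\le0$. If $x>0$, it is strictly concave with endpoint slopes $\kappa x-y$ and $x/\kappa-y$. So it exceeds both endpoint values exactly when $x>0$ and $x/\kappa<y<\kappa x$. In that case the maximum occurs at $1+(\kappa-1)q=\sqrt{\kappa x/y}$, where (4) equals (2).

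For $\kappa=\infty$, the closure is a triangle. Its third vertex $(p,q)=(1,0)$ gives $r(t)-r'(t)+x$, which exceeds the other two values exactly when $x,y>0$.

*Lower bound.* Sending every transition to $s$ and letting $\gamma\to1$ gives $r(s)-r'(s)$.

For $s\ne t$, list all states as $t=u_1,\dots,u_n=s$ and fix $\eta\in(0,1/2)$. Let $f_u:\mathcal A\to(0,1/2]$ equal $1/2$ on one action attaining $L_u$ and $\eta$ elsewhere. Define $g_u$ in the same way from $L'_u$.

On action $a$ at state $u$, the model moves one step up the list with probability $f_u(a)$ and one step down with probability $g_u(a)$. Otherwise it stays, and it also stays if the move would leave the list. Finally, multiply the upward probability at $t$ by $c\epsilon$ and the downward probability at $s$ by $\epsilon$, where $c>0$ and $\epsilon$ is small.

Both policies induce irreducible birth–death chains, so their occupancies tend to the stationary distributions $m,m'$ as $\gamma\to1$. Detailed balance gives

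$$\frac{m(s)}{m(t)}=c\prod_{k<n}\frac{\langle\pi(\cdot|u_k),f_{u_k}\rangle}{\langle\pi(\cdot|u_{k+1}),g_{u_{k+1}}\rangle},$$

and likewise for $m'$. It also shows that the intermediate states have mass $O(\epsilon)$.

Given $q\in(0,1)$, choose $c$ so that $m'(s)/m'(t)=q/(1-q)$, and let $\epsilon\to0$. The quotient $m(s)m'(t)/(m(t)m'(s))$ does not depend on $c$ or $\epsilon$, and it tends to $\kappa_{st}$ as $\eta\to0$. We thus approach every point of the arc, or every point $(1,q)$ when $\kappa_{st}=\infty$. This gives (2) in the limit. ∎

**Proof of Corollary 2.** Necessity follows from the definition of $U$. Conversely, suppose both suprema exceed $\varepsilon$. Lemma 3(1) supplies two witnessing models at one common discount factor $\gamma_0$. Choose $\gamma$ with $\gamma_\delta=\gamma_0$ and replace each witness $\mathcal T$ by $(1-\delta)\mathcal I+\delta\mathcal T$. The new models are within distance $\delta$ of each other. By Lemma 3(2), their normalized values are unchanged. ∎

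**Proof of Corollary 1.** By Theorem 1(1), $\gamma^*<1$ if and only if an exploitable pair exists at some discount factor. Corollary 2 with $\delta=1$ and $\varepsilon=0$ turns this into the condition on $U$. The three-way equivalence now follows from Lemma 2 and Theorem 1.

Distinct deterministic policies have $\kappa_{st}=\infty$ for all $s\ne t$. The triangle case above then gives $U(\pi,\pi')=\max r^\pi-\min r^{\pi'}$.

For a non-constant state reward, no policy is flat, and the model whose rows all equal $d_0$ gives every policy the same value. So $\gamma^*=0$ whenever $|\Pi|\ge2$, and Theorem 1 applies. Smaller sets are collinear. ∎

### B.4 Hardness

Fix a rational $\gamma\in(0,1)$. For $m\ge1$, define

$$N=2m+1,\qquad\zeta=\frac1{100N^2},\qquad\omega=\frac{\zeta(1-\gamma)}{2N^2},\qquad\lambda=\frac{\zeta\gamma^2\omega^2}{16N^2}.$$

Call a function on $[-1,1]^m$ **admissible** if it is given in the form

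$$\Phi(x)=\Phi_0+\sum_{e\in\{0,1\}}\mathbf 1^\top(I-XK_e)^{-1}Xb_e,\qquad X=\operatorname{diag}(x),$$

with rational data and with all entries of $K_0,K_1$ at most $4\lambda$ in absolute value. The inverses exist because $4\lambda m<1$.

We first realize any admissible function as a value difference. We then encode polynomial systems in admissible functions.

**Lemma 4** (Realization). *From an admissible $\Phi$, one can construct in polynomial time a task with uniform $d_0$, policies $\pi_0,\pi_1$ and a number $\sigma>0$ such that*

$$\max_{\mathcal T}\big(J_{\mathcal T}(\pi_1)-J_{\mathcal T}(\pi_0)\big)=\sigma\max_x\Phi(x)\qquad\text{and}\qquad J_{\mathcal I}(\pi_1)<J_{\mathcal I}(\pi_0).$$

**Proof.** *States and actions.* There are $n=3m+2\le2N$ states, divided into blocks

$$\mathcal S_0=\{o_0\},\qquad\mathcal S_i=\{s_i\},\qquad\mathcal S_{m+i}=\{s_i^+,s_i^-\},\qquad\mathcal S_N=\{o_1\}\qquad(1\le i\le m).$$

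The actions are $0,\dots,N$. Action $0$ is *private* to $\pi_0$, action $N$ is private to $\pi_1$, and the others are *shared*. For a shared action $c$, put $p_0(c)=\omega(1-c/N)$ and $p_1(c)=\omega c/N$. Both lie in $[\omega/N,\omega]$.

*Policies.* Fix $e\in\{0,1\}$ and suppress it in the following notation. Put $w_i=p_e(i)$ and $\theta_i=p_e(m+i)$ for $1\le i\le m$, and define

$$M=I-\gamma^2\theta w^\top,\qquad\alpha^\top=(\mathbf 1+2m\gamma w)^\top M^{-1},\qquad\Lambda=\operatorname{diag}(\gamma\alpha_i\theta_i),$$

$$B=\gamma^{-1}\Lambda^{-1}K_e\operatorname{diag}(\alpha)M,\qquad\beta=n\sigma\Lambda^{-1}b_e.$$

We have $M^{-1}=I+\gamma^2\theta w^\top/(1-\gamma^2w^\top\theta)$ and $m\omega\le1/100$, so $1\le\alpha_i\le2$. Consequently

$$|B_{ij}|\le\frac{16\lambda N}{\gamma^2\omega}=\frac{\zeta\omega}{N}\le\zeta w_j.$$

Choose a rational $\sigma>0$ of polynomial bit size such that $\sigma|\Phi_0|\le\gamma/4$ and $|\beta_i|\le\zeta$ for all $i$ and both $e$.

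At $s_i$, policy $\pi_e$ plays $m+i$ with probability $\theta_i$. At $s_i^\pm$, it plays each $j\in\{1,\dots,m\}$ with probability $w_j\pm B_{ij}$. All remaining probability, at every state, goes to its private action. The shared actions have total probability at most $N\omega\le\zeta$ at each state.

*Rewards.* Define $W_0(c)=-(c/N)^2$ and $W_1(c)=-(1-c/N)^2$, and write $W_e(s)=W_e(c)$ for $s\in\mathcal S_c$. Note that $W_e$ vanishes at the private action of $\pi_e$. Let $\rho_e(s_i^\pm)=\pm\beta_i$, with $\rho_e=0$ elsewhere, and put

$$u_e(s)=W_e(s)-\gamma\sum_c\pi_e(c|s)W_e(c)+\rho_e(s).$$

Then $|u_e-W_e|\le2\zeta$. Give the shared actions reward zero. Choose the rewards of the private actions so that

$$r^{\pi_0}=-u_0,\qquad r^{\pi_1}=u_1+(1-\gamma)C,\qquad\text{where }C=\sigma\Phi_0-\langle d_0,W_0+W_1\rangle.$$

With $V_e=(I-\gamma P^{\pi_e})^{-1}u_e$, the value difference is

$$\Delta(\mathcal T):=J_{\mathcal T}(\pi_1)-J_{\mathcal T}(\pi_0)=\langle d_0,V_0+V_1\rangle+C.$$

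Since $W_0+W_1\le-1/2$ and $\langle d_0,\rho_e\rangle=0$, the idle model satisfies

$$(1-\gamma)\Delta(\mathcal I)\le-\gamma/2+2\gamma\zeta+\gamma/4<0.$$

*Legal models realize $\Phi$.* Call a model *legal* if $\mathcal T(\cdot|s,c)$ is supported on $\mathcal S_c$ whenever either policy plays $c$ at $s$. The only remaining choices that affect the values are

$$\mathcal T(s_i^\pm\,|\,s_i,m+i)=\frac{1\pm x_i}{2},\qquad x\in[-1,1]^m.$$

In a legal model, $u_e=(I-\gamma P^{\pi_e})W_e+\rho_e$. So $V_e-W_e$ is the value function of the reward $\rho_e$, and it vanishes at $o_0$ and $o_1$. Let $h\in\mathbb R^m$ list its values at the $s_i$. Its value at $s_i^\pm$ is

$$\gamma w^\top h\pm\big(\beta_i+\gamma(Bh)_i\big).$$

The Bellman equation at $s_i$ therefore reads $(Mh)_i=\gamma\theta_ix_i(\beta_i+\gamma(Bh)_i)$. For $y=\operatorname{diag}(\alpha)Mh$, this becomes $y=X(n\sigma b_e+K_ey)$.

The sum of $V_e-W_e$ over all states is $(\mathbf 1+2m\gamma w)^\top h=\mathbf 1^\top y$. Dividing by $n$ and summing over $e$ gives $\Delta(\mathcal T)=\sigma\Phi(x)$.

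*Every maximizer is legal.* Let $\mathcal T$ maximize $\Delta$. By Lemma 1 and first-order optimality on a simplex, each row $\mathcal T(\cdot|s,c)$ is supported on the maximizers of

$$s'\mapsto\mathcal F^{\pi_0}(s,c)V_0(s')+\mathcal F^{\pi_1}(s,c)V_1(s'). \tag{5}$$

In particular, the private action of $\pi_e$ always leads to a maximizer of $V_e$. Put $\tilde V_e=V_e-\gamma\max V_e$ and $O_e=\max V_e-\min V_e$. The Bellman equation gives $|\tilde V_e-W_e|\le\zeta(2+O_e)$. Hence $O_e\le1+2\zeta(2+O_e)$, so $O_e\le2$ and

$$|\tilde V_e-W_e|\le4\zeta.$$

The function $W_e$ is largest at $o_e$, by a margin of at least $N^{-2}=100\zeta$. So the private action of $\pi_e$ always leads to $o_e$, as legality requires.

Every state other than $o_0,o_1$ is now entered only through shared actions. Its discounted number of visits under either policy therefore lies between $1/n$ and $1/n+N\omega/(1-\gamma)\le(1+\zeta)/n$. For a shared action $c$ played at $s$, it follows that

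$$\mathcal F^{\pi_e}(s,c)=g_e\,p_e(c)/n\qquad\text{with }|g_e-1|\le3\zeta.$$

Up to a positive factor and an additive constant, (5) equals $(1-c/N)g_0\tilde V_0+(c/N)g_1\tilde V_1$. On the block $\mathcal S_{c'}$, this is within $8\zeta$ of

$$\Big(1-\frac cN\Big)W_0(c')+\frac cNW_1(c')=-\frac cN\Big(1-\frac cN\Big)-\frac{(c-c')^2}{N^2}.$$

Since $N^{-2}>16\zeta$, every maximizer of (5) lies in $\mathcal S_c$. So $\mathcal T$ is legal. ∎

Next define $\psi(z)=z/(1-\lambda z)$, applied coordinatewise to vectors. Since $\lambda\le1/4$, we have $1/2\le\psi'\le2$ on $[-1,1]$. Direct calculation gives

$$\frac1{1-\lambda z}=1+\lambda\psi(z),\qquad\psi(z)+\psi(-z)=2\psi(\lambda z^2). \tag{6}$$

**Lemma 5** (Encoding). *Let $m=4k$. Let $\ell_0,\dots,\ell_Q$ be rational affine functions on $\mathbb R^k\times\mathbb R^k$, each with coefficients of total absolute value at most $1$, constant term included. Put $f_q(z)=\ell_q(z,\psi(z))$ and $\eta=\lambda^2/(100(Q+4))$. One can compute in polynomial time an admissible function $\Phi$ of $x=(x^{(1)},\dots,x^{(4)})$ such that*

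$$\Phi(z,z,z,z)=\eta\Big(f_0(z)^2-\sum_{q\ge1}f_q(z)^2\Big),\qquad\Phi(x)\le\eta\Big(2f_0(x^{(1)})^2-\frac15\sum_{q\ge1}f_q(x^{(1)})^2\Big).$$

**Proof.** Put $t_j^{(i)}=1-\lambda x_j^{(i)}$, with $i$ read modulo $4$. Write $\ell_q'=\ell_q(x^{(2)},\psi(x^{(1)}))$ and $\ell_q''=\ell_q(x^{(4)},\psi(x^{(3)}))$. Define

$$G=\sum_{j=1}^k\sum_{i=1}^4\Big(\frac{t_j^{(i)}}{t_j^{(i+1)}}-1\Big),\qquad\Phi=-G+\eta\Big(\ell_0'\ell_0''-\sum_{q\ge1}\ell_q'\ell_q''\Big).$$

The formula for $\Phi(z,z,z,z)$ is immediate.

*The inequality.* Let $D=\max_{i,i',j}|x_j^{(i)}-x_j^{(i')}|$. For each $j$, the four ratios have product $1$. So $G$ is the sum of $\rho-1-\log\rho$ over all the ratios $\rho$. Each ratio lies in $[1/2,2]$, where $\rho-1-\log\rho\ge(\rho-1)^2/8$.

Some two cyclically adjacent copies differ by at least $D/2$ in one coordinate. The corresponding ratio has $|\rho-1|\ge2\lambda D/5$. Hence

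$$G\ge\lambda^2D^2/50=\eta(2Q+8)D^2.$$

Any two of $\ell_q'$, $\ell_q''$ and $f_q=f_q(x^{(1)})$ differ by at most $2D$. With $a_q=(\ell_q'+\ell_q'')/2$, this gives

$$\ell_0'\ell_0''\le2f_0^2+8D^2,\qquad\ell_q'\ell_q''\ge a_q^2-D^2,\qquad f_q^2\le(|a_q|+2D)^2\le5(a_q^2+D^2).$$

Thus $\Phi\le\eta\big(2f_0^2-\sum_{q\ge1}(a_q^2+D^2)\big)$, and the inequality follows.

*Admissibility.* Split $\Phi$ into two parts. Part $0$ contains the ratios with $i=1,3$, and part $1$ contains everything else. By (6), each part is affine in each of two groups of features:

| | Group I | Group II |
|---|---|---|
| Part 0 | $x^{(1)},\ x^{(3)}$ | $\psi(x^{(2)}),\ \psi(x^{(4)})$ |
| Part 1 | $x^{(2)},\ \psi(x^{(1)})$ | $x^{(4)},\ \psi(x^{(3)})$ |

Fix a part and index the coordinates of $x$ by $1,\dots,m$. Each coordinate $x_i$ supplies exactly one feature $\xi_i\in\{x_i,\psi(x_i)\}$. Up to a constant, the part equals

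$$\sum_ib_i\xi_i+\sum_{i\in\mathrm I,\ j\in\mathrm{II}}c_{ij}\xi_i\xi_j. \tag{7}$$

Each feature occurs in one ratio of the part, and that ratio has the form $(1-\lambda\xi)(1+\lambda\xi')$. The terms multiplied by $\eta$ have total coefficient size at most $\lambda^2/100$. Hence $|b_i|\ge\lambda/2$ and $|c_{ij}|\le2\lambda^2$.

Set $K_{ij}=c_{ij}/b_j$ for $i\in\mathrm I$ and $j\in\mathrm{II}$. Set $K_{ii}=\lambda$ when $\xi_i=\psi(x_i)$, and set all other entries to zero. Every entry is at most $4\lambda$ in absolute value.

The solution of $y=X(b+Ky)$ is $y_j=b_j\xi_j$ on group II and $y_i=\xi_i(b_i+\sum_jc_{ij}\xi_j)$ on group I. So $\mathbf 1^\top y$ equals (7). ∎

The reduction uses two published facts.

- **ETR-INV is $\exists\mathbb R$-complete** (Abrahamsen et al., 2022). The problem is to decide whether a system of equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$ has a solution in $[1/2,2]^v$.
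- **Positive minima are bounded below** (a special case of Jeronimo et al., 2013, Theorem 1.1). Suppose an integer polynomial in $v\ge2$ variables has degree at most $4$, has coefficients bounded in absolute value by $H\ge2$, and is positive on $[1/2,2]^v$. Then its minimum there is at least $\big(2^{4-v/2}\max\{H,6v\}\,4^v\big)^{-v8^v}$.

**Proof of Theorem 3.** For membership, guess two models and the state values of every policy in each. The Bellman equations and the definition of an interesting pair form a Boolean combination of polynomial conditions of polynomial size. For $\gamma^*<\gamma$, guess a smaller discount factor and a model with a tie.

For hardness, take an ETR-INV instance and apply the minimum bound to the sum of its squared residuals. This yields an integer $L$, polynomially bounded in the instance size, with the following property. If the instance is unsolvable, then at every point of the box some equation fails by at least $2^{-2^L}$.

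*Rewriting the system.* Substitute $y=5/4+3z/4$, so that the variables range over $[-1,1]$. For each product $zz'$, introduce variables with equations

$$u_\pm=(z\pm z')/2,\qquad w_\pm=\lambda u_\pm^2,$$

and replace the product by $(w_+-w_-)/\lambda$. Also add variables with equations $\tau_0=1/2$ and $\tau_{i+1}=\lambda\tau_i^2$ for $0\le i<L$. The exact solution $\bar\tau$ of these last equations satisfies $0<\bar\tau_L\le2^{-2^L}$.

By (6), each equation $w=\lambda u^2$ can be replaced by a new variable $u'$ and the two equations

$$u+u'=0,\qquad2\psi(w)-\psi(u)-\psi(u')=0.$$

All intended values lie in $[-1,1]$. The number $k$ of variables does not depend on $\lambda$, so we may take the $\lambda$ belonging to $m=4k$.

Every equation is now affine in the variables and their images under $\psi$, with total coefficient size at most $2/\lambda$. Multiply the residuals by $\lambda/2$ to obtain $f_1,\dots,f_Q$. Put $\Gamma=16/\lambda^2$ and $f_0=\tau_L/(10\Gamma)$, and let $\Phi$ be given by Lemma 5.

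*Solvable instances.* A solution gives a point $z$ with $f_q(z)=0$ for all $q\ge1$ and $f_0(z)>0$. Hence $\max\Phi>0$.

*Unsolvable instances.* Fix $z\in[-1,1]^k$ and put $\epsilon=\max_{q\ge1}|f_q(z)|$. Before scaling, every equation holds to within $\epsilon'=2\epsilon/\lambda$. Since $1/2\le\psi'\le2$, each equation $w=\lambda u^2$ holds to within $3\epsilon'\le\Gamma\epsilon$. Each original equation then holds to within

$$\epsilon'+2\big(2\epsilon'+3\epsilon'/\lambda\big)\le8\epsilon'/\lambda=\Gamma\epsilon.$$

So $\Gamma\epsilon\ge2^{-2^L}\ge\bar\tau_L>0$. Moreover, $|\tau_0-\bar\tau_0|\le\Gamma\epsilon$ and

$$|\tau_{i+1}-\bar\tau_{i+1}|\le\tfrac12|\tau_i-\bar\tau_i|+\Gamma\epsilon.$$

It follows that $|\tau_L|\le3\Gamma\epsilon$, and so $|f_0(z)|\le0.3\epsilon$. Lemma 5 gives $\Phi(x)\le\eta(0.18-0.2)\epsilon^2<0$ whenever $x^{(1)}=z$. Hence $\max\Phi<0$.

*The policy set.* Apply Lemma 4. Add one action whose reward is a constant below all other rewards, and let $\pi_2$ always play it. This policy is strictly worst in every model at every discount factor. So no model is trivial on $\Pi=\{\pi_0,\pi_1,\pi_2\}$.

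If the instance is solvable, some model strictly prefers $\pi_1$ to $\pi_0$, while $\mathcal I$ does the opposite. Theorem 1(1) gives $\gamma^*<\gamma$, and Lemmas 3(3) and 2 give an interesting pair.

If it is unsolvable, every model ranks $\pi_0$ strictly above $\pi_1$, and $\pi_1$ strictly above $\pi_2$. There is then no interesting pair, and $\gamma<\gamma^*$ by Lemma 3(3). ∎

**Proof of Corollary 3.** Membership follows as above, with auxiliary variables for the absolute values in the distance constraint.

For hardness, construct $\pi_0$ and $\pi_1$ for the rational discount factor $\gamma_\delta$. Use the same rewards at discount $\gamma$, and set $\hat{\mathcal T}=\mathcal I$. The models within distance $\delta$ of $\mathcal I$ are exactly those of the form $(1-\delta)\mathcal I+\delta\mathcal T$. By Lemma 3(2), such a model orders the policies at discount $\gamma$ as $\mathcal T$ does at discount $\gamma_\delta$. Thus $\hat{\mathcal T}$ strictly prefers $\pi_0$, and some model in the ball strictly prefers $\pi_1$ if and only if the ETR-INV instance is solvable. ∎
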